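\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title[Second-order asymptotics for the logistic family]{Second-order asymptotics of the weighted quantile correlation test for the logistic family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62E20, 62G30, 62F05, 60F05}
\keywords{Correlation test, Edgeworth expansion, logistic distribution, rate of convergence, total variation, Wasserstein distance.}

\begin{abstract}
Balogh and Krauczi found the limiting null distribution of the weighted quantile correlation statistic for the logistic location-scale family. We refine their limit theorem to an expansion with terms of orders $(\ln n)/n$ and $1/n$. The remainder is $O(n^{-2+\delta})$ for every $\delta>0$, in total variation with any polynomial weight. In particular, the exact rate of convergence is $(\ln n)/n$, and we determine its constant. The same results hold for the location family. We give formulas for the Fourier transforms of all terms, and corrected critical values whose error in level is $O(n^{-2+\delta})$.
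\end{abstract}

\maketitle

\section{Introduction}

The problem of testing whether a sample follows the logistic law
\be
G(x)=\frac{1}{1+e^{-x}},\qquad x\in\R,
\ee
up to location and scale has been approached through the empirical distribution function by Stephens \cite{St}, through empirical transforms by Meintanis \cite{Me}, and through a Stein characterization by Allison, Ebner and Smuts \cite{AES}. This paper concerns the weighted quantile correlation test of Balogh and Krauczi \cite{BK}. Our goal is to determine how its null distribution approaches its limit.

Tests of this kind come from the work of del Barrio, Cuesta-Albertos, Matr\'an and Rodr\'{\i}guez-Rodr\'{\i}guez \cite{BCMR} on the $L_2$-Wasserstein distance. Weighted versions were developed by de Wet \cite{dW} and Cs\"org\H{o} \cite{Cs}, and the limit theorem of \cite{BK} is obtained from a general theorem of \cite{Cs}. Del Barrio, Gin\'e and Utzet \cite{BGU} gave an essentially complete set of limit laws for general weights. Later work treats other costs \cite{BF} and the choice of the weight \cite{dWH}. These are first-order results, and we know of no earlier rate of convergence for the logistic tests.

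Asymptotic expansions are known for statistics of Cram\'er--von Mises type \cite{BGZ,CF}. G\"otze \cite{G81,G89} established them for smooth functionals of normalized sums in Banach spaces, and \cite{LBGN} gives them for Wasserstein projections onto finitely many moment constraints. All of these proceed in powers of $n^{-1/2}$. We show that the logistic statistics have no such expansion up to order $1/n$. Their formal $1/n$ coefficient diverges at the ends of the unit interval, and the true leading correction is a shift of order $(\ln n)/n$.

The main work is to show that the singular part of the statistic affects the distribution only through its mean and through convergent Gaussian integrals. The mean is then computed directly. We use three established tools: G\"otze's expansion for smooth functions \cite{G81}, Hoeffding's projections \cite{Ho}, and regularization by integration by parts, for which see Bally, Caramellino and Poly \cite{BCP}.

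Section \ref{sec:tests} defines the statistics and recalls their limits. Section \ref{sec:main} contains the expansion, Theorem \ref{thm:main}. Its terms are made explicit in Theorem \ref{thm:terms} of Section \ref{sec:terms}. Section \ref{sec:acc} gives the exact rate and the corrected critical values. The lemmas are proved in the Appendix.

\section{The test statistics and their limiting distributions}
\label{sec:tests}

Let $F_n$ and $Q_n$ be the empirical distribution and quantile functions of a sample $X_1,\dots,X_n$, $n\ge2$. Thus $Q_n$ equals the order statistic $X_{k,n}$ on $((k-1)/n,k/n]$. Put $g=G'$ and
\[
Q(u)=\ln\frac{u}{1-u},\qquad v=v(u)=u(1-u),\qquad w=6v,\qquad \nu=\frac{\pi^2}{3}-2 .
\]
Integrals in $u$ without limits are over $(0,1)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w\dd u)$. Then $Q'=1/v$, $\langle Q,1\rangle=0$ and $\|Q\|_w^2=\nu$. With $D_n=\|Q_n-Q\|_w^2$, the statistics for the logistic location-scale family $\mathcal G_{l,s}$ and location family $\mathcal G_l$ are
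\be
V_n=1-\frac{\langle Q_n,Q\rangle^2}{\nu\,(\|Q_n\|_w^2-\langle Q_n,1\rangle^2)},\qquad
W_n=D_n-\langle Q_n,1\rangle^2 .
\ee
Let $B$ be a Brownian bridge, let $Z_k$ be independent standard normal variables, and put $\mu_k=k(k+1)$.

\begin{theorem*}[de Wet \cite{dW} for $W_n$; Balogh and Krauczi \cite{BK} for $V_n$]
For samples from $\mathcal G_l$ and $\mathcal G_{l,s}$, respectively, $nW_n$ and $nV_n$ converge in distribution to
\be
W=6\int\frac{B^2}{v}\dd u-\Big(6\int B\dd u\Big)^2,\qquad
V=\frac W\nu-\Big(\frac6\nu\int BQ\dd u\Big)^2 .
\ee
Moreover,
\be\label{eq:series}
W\overset{\mathcal D}{=}\sum_{k\ge2}\frac{6Z_k^2}{\mu_k},\qquad
\nu V\overset{\mathcal D}{=}\sum_{k\ge2}\frac{6Z_k^2}{\mu_k}
-\frac1\nu\Big(\sum_{k=2,4,\dots}\frac{12\sqrt{2k+1}}{\mu_k(\mu_k-2)}Z_k\Big)^2 .
\ee
\end{theorem*}

We treat the two tests together. From now on
\[
(T_n,T,\theta)=(nV_n,V,1/\nu)\qquad\text{or}\qquad (T_n,T,\theta)=(nW_n,W,1),
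\]
and the sample comes from the corresponding family. By invariance we may assume that it comes from $G$.

\section{Second-order asymptotics for the logistic families}
\label{sec:main}

Let $\mathsf A=1.2824\ldots$ be the Glaisher--Kinkelin constant, which satisfies
\be\label{eq:glaisher}
\sum_{k=1}^nk\ln k=\Big(\frac{n^2}2+\frac n2+\frac1{12}\Big)\ln n-\frac{n^2}4+\ln\mathsf A+O(n^{-2}),
\ee
and put $c_0=12\ln\mathsf A-9/2=-1.5149\ldots$.

\begin{theorem}\label{thm:main}
The variable $T$ has a density $h$ in the Schwartz class. There is a real Schwartz function $h_1$ with $\int_\R h_1=0$ such that the functions
\be\label{eq:expansion}
\tilde h_n=h-\theta\,\frac{\ln n+c_0}{n}\,h'+\frac1n\,h_1
\ee
satisfy, for every $N\ge0$ and $\delta>0$,
\be\label{eq:main}
\sup_f\Big|Ef(T_n)-\int_\R f(x)\tilde h_n(x)\dd x\Big|=O(n^{-2+\delta}).
\ee
The supremum is over all Borel functions with $|f(x)|\le(1+|x|)^N$.
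\end{theorem}

\begin{rem}
Taking indicators for $f$ gives an expansion of $P(T_n\in A)$, uniform over Borel sets $A$. Taking powers gives expansions of all moments. We do not determine the exact order of the remainder in \eqref{eq:main}.
\end{rem}

The proof needs some notation and five lemmas. Put $\e=n^{-1/2}$, $U_i=G(X_i)$ and
\[
\xi_i(u)=I\{U_i\le u\}-u,\qquad \alpha_{n,k}=\e\sum_{i=k+1}^n\xi_i,\qquad \alpha_n=\alpha_{n,0}.
\]
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The notation $Y_n\prec y_n$, or $Y_n=O_\prec(y_n)$, means that $\|Y_n\|_p=O(n^\delta y_n)$ for all $p<\infty$ and $\delta>0$. Constants $C$ do not depend on $n$. Rosenthal's inequality gives
\be\label{eq:ros}
\|\alpha_{n,k}(u)\|_p\le C_p\,v^{1/p}(v+1/n)^{1/2-1/p},\qquad p\ge2 .
\ee

Let $\X$ be the intersection of the $L^2$ and $L^3$ spaces of the measure $(1+|Q|)\dd u/v$, and let $\|\cdot\|$ be the sum of the two norms. Since $|\xi_i|\le1$ and $\int|\xi_i|(1+|Q|)\dd u/v\le C(1+X_i^2)$, we have $\|\xi_i\|\le C(1+|X_i|)$. By \eqref{eq:ros} and Minkowski's inequality, every moment of $\|\alpha_{n,k}\|$ is bounded in $n$. Likewise $\|B\|$ has all moments.

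Call $\Psi:\X\to\mathbb C$ \emph{regular} if it is infinitely Fr\'echet differentiable and each derivative has polynomial growth. It has \emph{parity} $a$ if $\Psi(-x)=(-1)^a\Psi(x)$. Let $\partial_\xi$ be the derivative in the direction of an independent copy $\xi$ of $\xi_1$. The cumulant operators $\kappa_j$ are defined by the formal identity
\be\label{eq:cumulants}
\sum_{j\ge2}\frac{\tau^j}{j!}\kappa_j=\ln\sum_{j\ge0}\frac{\tau^j}{j!}E\partial_\xi^j .
\ee
Thus $\kappa_2=E\partial_\xi^2$, $\kappa_3=E\partial_\xi^3$ and $\kappa_4=E\partial_\xi^4-3\kappa_2^2$.

For $x\in\X$ and $\tau,y\in\R$ define the continuous polynomials
\[
d=6\int\frac{x^2}{v}\dd u+y,\qquad
m_i=-\int Q^i\,\frac{6vx+3\tau(1-2u)x^2-2\tau^2x^3}{v}\dd u\quad(i=0,1).
\]
In the location-scale and location cases, respectively, let
\be
S(\tau,x,y)=\frac{d-m_0^2-\nu^{-1}(m_1-\tau d/2)^2}{\nu+2\tau m_1-\tau^2m_0^2},
\qquad S(\tau,x,y)=d-m_0^2 .
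\ee
In both cases
\be\label{eq:sym}
S(-\tau,-x,y)=S(\tau,x,y),\qquad S(0,B,y)=T+\theta y .
\ee
The singular part of the statistic is
\[
J=nD_n-6\int\frac{\alpha_n^2}{v}\dd u .
\]

\begin{lemma}\label{lem:rep}
We have $T_n=S(\e,\alpha_n,J)$ and $EJ=(\ln n+c_0)/n+O(n^{-2}\ln n)$.
\end{lemma}

The next lemma is a variant of the expansion in \cite{G81}.

\begin{lemma}\label{lem:edge}
For regular $\Psi$ and fixed $k$,
\[
E\Psi(\alpha_{n,k})=\sum_{j=0}^3\e^jE\mathcal P_j\Psi(B)+O(\e^4),
\]
where $\mathcal P_0=1$, $\mathcal P_1=\kappa_3/6$, $\mathcal P_2=\kappa_4/24+\kappa_3^2/72-k\kappa_2/2$, and $\mathcal P_3$ is a linear combination of products of the $\kappa_j$ of odd total order. If $\Psi$ has parity $a$, the terms with $a+j$ odd vanish. The expansion also holds when $\Psi(x)$ is multiplied by a polynomial in the values of $x$ at finitely many fixed points.
\end{lemma}

Let $I_n=[1/n,1-1/n]$ and
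\[
c_3=\frac{2(1-2u)}{v^2},\qquad c_4=-\frac1{2v^3},\qquad c_5=\frac{1-2u}{5v^4}.
\]
We split $J$ as follows:
\be
J_j=\e^{j-2}\int_{I_n}c_j\alpha_n^j\dd u,\qquad J_*=J_3+J_4+J_5,\qquad R=J-J_* .
\ee
The remainder $R$ is too large to be discarded, but it is nearly uncorrelated with the quantities that multiply it.

\begin{lemma}\label{lem:rem}
We have $J_*\prec\e$ and $R\prec\e^2$. If $\Psi_0,\Psi_1,\Psi_2$ are regular and $\Psi_0$ is even, then
\[
\operatorname{Cov}\big(R,\ \Psi_0(\alpha_n)+\e\Psi_1(\alpha_n)+J_*\Psi_2(\alpha_n)\big)\prec n^{-2}.
\]
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $a\ge0$ be an integer, $1\le r\le3$ and $j_1,\dots,j_r\in\{3,4,5\}$. Let $\Psi$ be regular of parity $a$. If $(a,r)=(0,1)$, assume also that $E\Psi(B)=0$. Then the limit
\be\label{eq:ell}
\ell(u_1,\dots,u_r)=\lim_{n\to\infty}n\e^aE\Big[\Psi(\alpha_n)\prod_{l=1}^r\e^{j_l-2}c_{j_l}(u_l)\alpha_n(u_l)^{j_l}\Big]
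\ee
exists and is integrable over $(0,1)^r$, and
\[
\e^aE\big[\Psi(\alpha_n)J_{j_1}\cdots J_{j_r}\big]=\frac1n\int_{(0,1)^r}\ell+O_\prec(n^{-2}).
\]
\end{lemma}

\begin{rem}\label{rem:unif}
The proofs of Lemmas \ref{lem:edge}--\ref{lem:poly} use derivatives only up to an absolute order $k_1$, and their estimates are linear in the bounds on these derivatives. So for any $q$, the constants in the error terms, and also $\int|\ell|$, are at most a constant times $\max_{k\le k_1}\sup_x\|\Psi^{(k)}(x)\|(1+\|x\|)^{-q}$, summed over the functionals involved.
\end{rem}

\begin{lemma}\label{lem:smooth}
Every moment of $T_n$ is bounded in $n$. For every integer $M\ge1$ there are random variables $\chi_n\in[0,1]$ such that $E(1-\chi_n)$ decays faster than any power of $n$, and
\[
\big|E\chi_ne^{itT_n}\big|\le C(1+|t|)^{-M},\qquad t\in\R .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
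\emph{Step 1: smooth test functions.} Let $f$ be smooth, with each derivative of polynomial growth, and put
\be\label{eq:Psi}
\Psi_{ar}(x)=\frac1{a!\,r!}\,\partial_\tau^a\partial_y^r f(S(\tau,x,y))\Big|_{\tau=y=0}.
\ee
This is a finite sum of terms $f^{(k)}(S(0,x,0))$ times continuous polynomials, so it is regular. By \eqref{eq:sym} it has parity $a$, and $\Psi_{00}(B)=f(T)$, $\Psi_{01}(B)=\theta f'(T)$.

Apply Taylor's formula to $s\mapsto f(S(s\e,\alpha_n,sJ))$ on $[0,1]$. For large $n$, on the event $\|\alpha_n\|\le n^{1/10}$, the denominator of $S$ in the location-scale case stays above $\nu/2$. The fourth-order remainder is then at most $(\e+|J|)^4$ times a polynomial in $\|\alpha_n\|$ and $|J|$. The complementary event has probability smaller than any power of $1/n$, and all the variables involved have bounded moments. By Lemmas \ref{lem:rep} and \ref{lem:rem},
\begin{align}
f(T_n)&=\sum_{a+r\le3}\e^aJ^r\Psi_{ar}(\alpha_n)+O_\prec(n^{-2})\nonumber\\
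&=\sum_{a+r\le3}\e^aJ_*^r\Psi_{ar}(\alpha_n)+RY+O_\prec(n^{-2}),\label{eq:taylor}
\end{align}
where $Y=\Psi_{01}(\alpha_n)+\e\Psi_{11}(\alpha_n)+2J_*\Psi_{02}(\alpha_n)$.

We have $EJ_*=EJ-ER\prec1/n$. Lemma \ref{lem:poly}, applied to $\Psi_{02}-E\Psi_{02}(B)$, therefore gives $E[J_*\Psi_{02}(\alpha_n)]\prec1/n$. With Lemma \ref{lem:edge} this shows that $EY=\theta Ef'(T)+O_\prec(1/n)$. Hence, by Lemma \ref{lem:rem},
\[
E[RY]=\theta Ef'(T)\,ER+O_\prec(n^{-2}).
\]
In the sum in \eqref{eq:taylor} write $\Psi_{01}=\theta Ef'(T)+\bar\Psi$, so that $E\bar\Psi(B)=0$. The constant contributes $\theta Ef'(T)EJ_*$, which combines with the last display to give $\theta Ef'(T)EJ$. Lemma \ref{lem:edge} applies to the terms with $r=0$, and Lemma \ref{lem:poly} to all the remaining terms. Let $\Lambda(f)$ be the sum of the coefficients of $1/n$ that these two lemmas produce. It is linear in $f$. Inserting the value of $EJ$, we obtain
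\be\label{eq:smoothexp}
\Big|Ef(T_n)-Ef(T)-\theta\frac{\ln n+c_0}nEf'(T)-\frac{\Lambda(f)}n\Big|\le C_{N,\delta}\,|f|_N\,n^{-2+\delta}
\ee
and $|\Lambda(f)|\le C_N|f|_N$. Here $|f|_N=\max_{k\le k_0}\sup_x|f^{(k)}(x)|(1+|x|)^{-N}$, and $k_0$ is an absolute constant by Remark \ref{rem:unif}.

\emph{Step 2: the functions $h$ and $h_1$.} Let $\phi_n$ and $\phi$ be the characteristic functions of $T_n$ and $T$, and let $\lambda(t)=\Lambda(e^{it\,\cdot})$. By Lemma \ref{lem:smooth}, for every $M$,
\[
|\phi_n(t)|\le C_M\big((1+|t|)^{-M}+n^{-M}\big).
\]
Letting $n\to\infty$ shows that $\phi$ decays faster than any power. By \eqref{eq:smoothexp},
\[
|\lambda(t)|\le n|\phi_n(t)|+Cn(1+|t|)|\phi(t)|+C(1+|t|)^{k_0}n^{-1/2}.
\]
Given $L$, choose $n=\lceil(2+|t|)^{2(L+k_0)}\rceil$ and then $M$ large. This gives $\lambda(t)=O(|t|^{-L})$.

The map $t\mapsto x^je^{itx}$ is differentiable in the norm $|\cdot|_{j+2}$. Hence $\lambda$ is smooth and each of its derivatives has polynomial growth. The same is true of $\phi$, since $T$ has all moments. For $0<\eta\le1$, Taylor's formula gives
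\[
|\lambda'(t)|\le2\eta^{-1}\sup_{[t,t+1]}|\lambda|+\eta\sup_{[t,t+1]}|\lambda''| .
\]
Taking for $\eta$ a high power of $1/(1+|t|)$ and using induction, we see that all derivatives of $\lambda$, and likewise of $\phi$, decay faster than any power. So there are Schwartz functions $h,h_1$ with
\[
\phi(t)=\int_\R e^{itx}h(x)\dd x,\qquad \lambda(t)=\int_\R e^{itx}h_1(x)\dd x .
\]
By \eqref{eq:smoothexp}, $\lambda(-t)=\overline{\lambda(t)}$ and $\lambda(0)=0$. Thus $h_1$ is real and has integral zero.

\emph{Step 3: Borel test functions.} Fix $\delta>0$, and take $\chi_n$ from Lemma \ref{lem:smooth} with $M>1+2/\delta$. The measure $A\mapsto E[\chi_nI\{T_n\in A\}]$ has a continuous density $g_n$. The Fourier transform of $g_n-\tilde h_n$ is bounded by
\[
C\min\big\{(1+|t|)^{k_0}n^{-2+\delta},\ (1+|t|)^{-M}\big\}.
\]
Splitting the inversion integral at $|t|=n^\delta$ gives $\sup|g_n-\tilde h_n|\le Cn^{-2+(k_0+2)\delta}$. Therefore
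\[
\int_{|x|\le n^\delta}(1+|x|)^N|g_n-\tilde h_n|\dd x\le Cn^{-2+(k_0+N+3)\delta}.
\]
The integral over $|x|>n^\delta$ decays faster than any power of $n$, because $T_n$ has bounded moments and $h,h_1$ are Schwartz functions. So does $E[(1-\chi_n)(1+T_n)^N]$, by the Cauchy--Schwarz inequality. Since $\delta$ is arbitrary, \eqref{eq:main} follows.
\end{proof}

\section{Explicit representations of the terms of the expansion}
\label{sec:terms}

The series \eqref{eq:series} for $\nu V$ is a rank-one perturbation of a diagonal form, and its determinant can be summed. Let $\psi=\Gamma'/\Gamma$. For $z=s(s+1)$ put
\begin{gather*}
\Xi(z)=\psi\Big(1-\frac s2\Big)+\psi\Big(\frac{3+s}2\Big)-\psi\Big(\frac12\Big)-\psi(2)+\frac{\pi^2+3}{18}(z-2),\\
\mathcal D_W(z)=\frac{2\sin\pi s}{\pi z(2-z)},\qquad
\mathcal D_V(z)=\frac{24\,\Xi(z)\sin\pi s}{\pi\nu z(z-2)^3}.
\end{gather*}
These do not depend on the choice of the root $s$. The function $\mathcal D_W$ is the classical determinant of Anderson and Darling \cite{AD} with its first factor removed.

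\begin{theorem}\label{thm:terms}
With the continuous branch of the root that equals $1$ at $t=0$,
\be\label{eq:cf}
\int_\R e^{itx}h(x)\dd x=\mathcal D_T(12i\theta t)^{-1/2}.
\ee
Define $\Psi_{ar}$ by \eqref{eq:Psi} with $f(x)=e^{itx}$, and put $\bar\Psi=\Psi_{01}-E\Psi_{01}(B)$ and $\Theta=\int c_3B^3\dd u$. Then
\begin{align}
\int_\R e^{itx}h_1(x)\dd x
&=E\Big[\Big(\frac{\kappa_4}{24}+\frac{\kappa_3^2}{72}\Big)\Psi_{00}+\frac{\kappa_3}6\Psi_{10}+\Psi_{20}\Big](B)\nonumber\\
&\quad+E\big[\Theta\,\Psi_{11}(B)+\Theta^2\,\Psi_{02}(B)\big]\label{eq:h1}\\
&\quad+\int E\Big[\frac{c_3(u)}6\kappa_3\big(\bar\Psi(x)x(u)^3\big)+c_4(u)\bar\Psi(x)x(u)^4\Big]_{x=B}\dd u,\nonumber
\end{align}
where the last integral in $u$ converges absolutely.
\end{theorem}

\begin{proof}
By \eqref{eq:series}, $T/\theta$ is distributed as a quadratic form in the $Z_k$ with a trace-class matrix $\mathbf A$. Hence $Ee^{itT}=\det(I-z\mathbf A/6)^{-1/2}$ at $z=12i\theta t$. Since $\mu_k-z=(k-s)(k+1+s)$, the determinant for $W$ is
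\[
\prod_{k\ge2}\Big(1-\frac z{\mu_k}\Big)=\frac{1}{(1-z/2)\,\Gamma(1-s)\Gamma(2+s)}=\mathcal D_W(z).
\]
By the formula for a rank-one perturbation, the determinant for $V$ is
\[
\mathcal D_W(z)\Big(1+\frac{24}\nu\big(\Sigma(z)-\Sigma(0)\big)\Big),\qquad
\Sigma(z)=\sum_{k=2,4,\dots}\frac{2k+1}{(\mu_k-2)^2(\mu_k-z)}.
\]
The $k$th term of $(z-2)^2\Sigma(z)$ equals
\[
\frac1{k-s}+\frac1{k+1+s}-\frac1{k-1}-\frac1{k+2}-\frac{z-2}3\Big(\frac1{(k-1)^2}-\frac1{(k+2)^2}\Big).
\]
Summing over even $k$ gives $(z-2)^2\Sigma(z)=-\Xi(z)/2$. As $\Xi(0)=-\nu/3$, we have $\Sigma(0)=\nu/24$. The determinant is therefore $24\mathcal D_W\Sigma/\nu=\mathcal D_V$, which proves \eqref{eq:cf}.

For \eqref{eq:h1} we list the contributions to $\Lambda(f)$. The terms with $r=0$ give the first line. For $r\ge1$ we evaluate \eqref{eq:ell} by the last assertion of Lemma \ref{lem:edge}. If $a+\sum(j_l-2)\ge3$, the limit is zero. If $a+\sum(j_l-2)=2$, it is obtained by replacing $\alpha_n$ by $B$. This gives the term with $c_4$ and, by Fubini's theorem and the integrability of $c_3v^{3/2}$, the second line. The only other case is $a=0$, $r=1$, $j_1=3$. There the Gaussian term vanishes by parity, and $\mathcal P_1$ gives the remaining term. Absolute convergence is part of Lemma \ref{lem:poly}.
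\end{proof}

\section{Accuracy of the tests}
\label{sec:acc}

Put $H(x)=\int_{-\infty}^xh$ and $H_1(x)=\int_{-\infty}^xh_1$, and let
\[
d_{TV}(Y,Y')=\sup_A|P(Y\in A)-P(Y'\in A)|.
\]
Theorem \ref{thm:main} gives, uniformly in $x$,
\be\label{eq:cdf}
P(T_n\le x)=H(x)-\theta\frac{\ln n+c_0}nh(x)+\frac{H_1(x)}n+O(n^{-2+\delta}).
\ee

\subsection{The exact rate of convergence of $nV_n$ and $nW_n$}

\begin{cor}
Each of the distances $\sup_x|P(T_n\le x)-H(x)|$ and $d_{TV}(T_n,T)$ equals
\[
\theta\,(\max h)\,\frac{\ln n}n+O\Big(\frac1n\Big).
\]
Moreover, $d_{TV}(T_n-\theta n^{-1}\ln n,\ T)=O(1/n)$.
\end{cor}

\begin{proof}
For the first distance use \eqref{eq:cdf}. For the second, \eqref{eq:main} gives the constant $\frac\theta2\int|h'|$. The variable $T$ is distributed as a convergent sum of independent gamma variables, so its law is self-decomposable. Every self-decomposable law is unimodal \cite{Ya}, and hence $\int|h'|=2\max h$. The last claim follows from \eqref{eq:main}, because $\tilde h_n(\cdot+\theta n^{-1}\ln n)-h$ has $L^1$ norm $O(1/n)$.
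\end{proof}

\subsection{Critical values of $nV_n$ and $nW_n$}

Fix a confidence level $\gamma\in(0,1)$ and let $H(x_\gamma)=\gamma$. Since $h$ is continuous and unimodal, $h(x_\gamma)>0$. Define
\[
x_{n,\gamma}=x_\gamma+\theta\,\frac{\ln n+c_0}n-\frac{H_1(x_\gamma)}{n\,h(x_\gamma)} .
\]

\begin{cor}
For every $\delta>0$,
\begin{align*}
P(T_n>x_\gamma)&=1-\gamma+\theta h(x_\gamma)\frac{\ln n}n+O(n^{-1}),\\
P(T_n>x_{n,\gamma})&=1-\gamma+O(n^{-2+\delta}).
\end{align*}
The exact $\gamma$-quantile of $T_n$ is $x_{n,\gamma}+O(n^{-2+\delta})$.
\end{cor}

\begin{proof}
The first formula is \eqref{eq:cdf} at $x_\gamma$. Expanding \eqref{eq:cdf} about $x_\gamma$ gives
\[
P(T_n\le x_{n,\gamma}+y)=\gamma+h(x_\gamma)y+O(n^{-2+\delta})
\]
uniformly for $|y|\le1/n$. The other two claims follow.
\end{proof}

Thus, at every level, the test that uses the limiting critical value rejects too often for all large $n$, and the exact critical values eventually exceed their limit. This agrees with the simulations in \cite[Table 1]{BK}. The $0.95$ points of $nV_n$ reported there are $2.83$, $2.99$, $2.99$, $2.99$, $2.97$ for $n=20$, $50$, $100$, $200$, $500$, against $2.95$ in the limit.

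\appendix

\section{Proof of Lemma \ref{lem:rep}}

We have $x<Q_n(t)$ exactly when $F_n(x)<t$. Put $z_0(u)=F_n(Q(u))=u+\e\alpha_n(u)$. Let $\varphi(x,t)$ be one of the functions $x$, $x^2/2$ and $(x-Q(t))^2$. Fubini's theorem and the substitution $x=Q(u)$ give
\[
\int_0^1\big[\varphi(Q_n(t),t)-\varphi(Q(t),t)\big]w(t)\dd t
=-\int\!\!\int_u^{z_0(u)}\partial_x\varphi(Q(u),t)\,w(t)\dd t\,\frac{\mathrm du}v .
\]
Note that $\int_u^{u+y}w=6vy+3(1-2u)y^2-2y^3$. With $m_i$ and $d$ evaluated at $(\e,\alpha_n,J)$, the first two choices of $\varphi$ yield
\[
\langle Q_n,1\rangle=\e m_0,\qquad \|Q_n\|_w^2=\nu+2\e m_1 .
\]
The third yields
\be\label{eq:Phi}
D_n=\int\Phi(z_0(u),u)\frac{\mathrm du}v,\qquad \Phi(z,u)=2\int_u^z(Q(t)-Q(u))w(t)\dd t .
\ee
By the definition of $J$ we have $D_n=\e^2d$, so $\langle Q_n,Q\rangle=\nu+\e(m_1-\e d/2)$. Substituting in the definitions of $V_n$ and $W_n$ gives $T_n=S(\e,\alpha_n,J)$.

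Since $E\alpha_n^2=v$, $E\alpha_n^3=\e v(1-2u)$ and $\int(2u-1)Q\dd u=1$, we get
\be\label{eq:mean1}
EJ=nED_n-6,\qquad E\|Q_n\|_w^2=\nu+\frac6n-\frac4{n^2}.
\ee
Direct integration shows that
\[
\gamma(u):=-\frac1v\int_0^uQw=-1-b(u)-b(1-u),\qquad b(u)=3u\ln u+\frac{u^2\ln u}{1-u}.
\]
Here $\gamma(0)=\gamma(1)=0$, and integration by parts gives $\int\gamma=\nu$. Also
\[
E(X_{k+1,n}-X_{k,n})=\int\binom nku^k(1-u)^{n-k}\frac{\mathrm du}v=\frac1{n\,v(k/n)} .
\]
Summation by parts therefore gives $E\langle Q_n,Q\rangle=n^{-1}\sum_{k=1}^{n-1}\gamma(k/n)$, the trapezoidal sum for $\int\gamma$.

By \eqref{eq:glaisher}, the trapezoidal sum of $u\ln u$ exceeds its integral by $n^{-2}(\frac1{12}\ln n+\ln\mathsf A)+O(n^{-4})$. The function $b_1=u^2\ln u/(1-u)$ has $b_1'(1)=-3/2$, $b_1'(1/n)=O(n^{-1}\ln n)$ and $b_1'''=O(1/u)$. Apply the Euler--Maclaurin formula on $[1/n,1]$ and bound the first cell directly. The excess for $b_1$ is then $-1/(8n^2)+O(n^{-3}\ln n)$. Hence
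\[
E\langle Q_n,Q\rangle=\nu-\frac2{n^2}\Big(\frac{\ln n}4+3\ln\mathsf A-\frac18\Big)+O\Big(\frac{\ln n}{n^3}\Big).
\]
Together with \eqref{eq:mean1} and $D_n=\|Q_n\|_w^2-2\langle Q_n,Q\rangle+\nu$, this gives the stated value of $EJ$. \qed

\section{Proof of Lemma \ref{lem:edge}}

We combine Gaussian interpolation with the cumulant expansion of Barbour \cite{Ba}. Averaging over finite partitions of compact subintervals of $(0,1)$, with respect to the measure defining $\X$, gives finite-rank contractions that converge strongly to the identity. By dominated convergence, it suffices to treat $\Psi$ composed with such a contraction, with bounds independent of the rank.

Take $B$ independent of the sample, and put $Y_s=\sqrt s\,\alpha_{n,k}+\sqrt{1-s}\,B$ and $\tau=\e\sqrt s$. Since $B$ and $\xi$ have the same covariance, Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm ds}E\Psi(Y_s)=\frac{1-k\e^2}{2\tau}E\Psi'(Y_s)[\xi_n]-\frac12E\kappa_2\Psi(Y_s).
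\]
For fixed $y$ and a suitable $q$,
\[
E\Psi'(y+\tau\xi)[\xi]=\sum_{j=2}^5\frac{\tau^{j-1}}{(j-1)!}E(\kappa_j\Psi)(y+\tau\xi)+O\big(\tau^5(1+\|y\|)^q\big).
\]
Indeed, differentiating \eqref{eq:cumulants} shows that the left side and the sum have the same Taylor polynomial of degree four in $\tau$. The Taylor remainders involve only norms of derivatives of $\Psi$ and moments of $\|\xi\|$. Take $y=Y_s-\tau\xi_n$ and integrate in $s$. Uniformly in $t\in[0,1]$,
\[
E\Psi(Y_t)=E\Psi(B)+\int_0^tE\Big[\Big(-\frac{k\e^2}2\kappa_2+(1-k\e^2)\sum_{j=3}^5\frac{\e^{j-2}s^{j/2-1}}{2(j-1)!}\kappa_j\Big)\Psi(Y_s)\Big]\dd s+O(\e^4).
\]
Each term of the integrand is $O(\e)$ times the expectation of a regular functional of $Y_s$. Substitute the identity into itself three times. As the $\kappa_j$ commute, the terms up to order $\e^3$ are those of
\[
\exp\Big(-\frac{k\e^2}2\kappa_2+(1-k\e^2)\sum_{j=3}^5\frac{\e^{j-2}}{j!}\kappa_j\Big).
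\]
This gives the expansion. The parity statement follows from the symmetry of $B$. For the last assertion, use the same proof in $\X\times\R^r$ with the vector $(\xi,\xi(u_1),\dots,\xi(u_r))$. \qed

\section{Proof of Lemma \ref{lem:rem}}

\emph{The polynomial part.} On $I_n$, \eqref{eq:ros} gives $\|\alpha_n(u)\|_p\le C\sqrt v$. Hence
\[
\|J_j\|_p\le C\e^{j-2}\int_{I_n}v^{1-j/2}\dd u,
\]
and $J_*\prec\e$. Replacing one $U_i$ by an independent copy changes $\alpha_n(u)$ by at most $\e$. The resulting change in $J_j$ therefore has $L^p$ norm at most
\be\label{eq:resample}
C\e^{j-1}\int_{I_n}v^{(1-j)/2}\dd u\prec n^{-1},\qquad j=3,4,5 .
\ee

\emph{The remainder.} The function $\Phi$ in \eqref{eq:Phi} satisfies $\Phi=\partial_z\Phi=0$ at $z=u$, and
\[
\partial_z^2\Phi=12+12(1-2z)(Q(z)-Q(u)),\qquad \partial_z^4\Phi=-\frac{12}{v(z)^2}.
\]
Its Taylor coefficients at $z=u$ of orders $2,3,4,5$ are thus $6,vc_3,vc_4,vc_5$. So $R=n\int\rho(z_0(u),u)\dd u/v$, where
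\[
\rho(z,u)=\Phi(z,u)-6(z-u)^2-I\{u\in I_n\}\sum_{j=3}^5vc_j(z-u)^j .
\]
Put $\bar v=v+1/n$ and $\eta=|z-u|+1/n$. For all $z,u\in(0,1)$ we claim that
\be\label{eq:rho2}
|\partial_z^2\rho|\le C(\eta/\bar v)^4\big(1+|Q(z)|+|Q(u)|\big).
\ee
If $u\in I_n$ and $|z-u|\le v/2$, this is Taylor's theorem, because $\bar v\le3v$ and $|\partial_z^6\Phi|\le Cv^{-4}$ in that range. In all other cases $\eta/\bar v\ge1/6$, and the terms can be bounded one at a time.

Every interval $I\subset(0,1)$ satisfies $\int_I|Q|\le C(|I|+1/n)\ln n$. Let $\nabla$ be the forward difference in $z$ with step $1/n$, and put $L=\ln n+|Q(u)|$. Integrating \eqref{eq:rho2} gives
\be\label{eq:rho}
|\rho|\le C|z-u|\,\eta^5\bar v^{-4}L,\qquad |\nabla^k\rho|\le Cn^{-k}\eta^{6-k}\bar v^{-4}L\quad(k=1,2).
\ee
By continuity these bounds extend to the endpoint values of $z$. For $k=0,1,2$ put $z_k=n^{-1}\sum_{i>k}I\{U_i\le u\}$. At $z=z_k$, \eqref{eq:ros} gives $\|\eta\|_p\le C(\bar v/n)^{1/2}$. By \eqref{eq:ros}, \eqref{eq:rho} and H\"older's inequality,
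\[
\|R\|_p\le\frac C{n^2}\int\Big(\frac v{\bar v}\Big)^{1/(2p)}\frac{L}{v\bar v}\dd u\le\frac{C\ln n}n .
\]

Let $E_i$ integrate out $U_i$, and put $\Delta_i=1-E_i$. For $k=1,2$,
\[
\Delta_1\cdots\Delta_kR=n\int\xi_1(u)\cdots\xi_k(u)\,\nabla^k\rho(z_k,u)\frac{\mathrm du}v .
\]
The factors in the integrand are independent, and $E|\xi_i(u)|=2v$. Thus
\be\label{eq:DR}
\begin{aligned}
E|\Delta_1R|&\le Cn^{-5/2}\int\bar v^{-3/2}L\dd u\prec n^{-2},\\
E|\Delta_1\Delta_2R|&\le Cn^{-3}\int v\bar v^{-2}L\dd u\prec n^{-3}.
\end{aligned}
\ee

\emph{The covariance.} For $p>2$, H\"older's inequality gives
\[
E|YZ|\le\|Y\|_p\|Z\|_1^{1-2/p}\|Z\|_2^{2/p}.
\]
Taking $p$ large, we see from \eqref{eq:DR} that
\be\label{eq:pair}
Y\prec n^{-1}\quad\Longrightarrow\quad E|Y\Delta_iR|\prec n^{-3},\quad E|Y\Delta_i\Delta_jR|\prec n^{-4}\quad(i\ne j).
\ee
The $E_i$ are commuting orthogonal projections and contract every $L^p$. Expanding $1=\prod_i(E_i+\Delta_i)$ according to the first one or two indices that carry a $\Delta$, we get
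\be\label{eq:hoeff}
1-E=\sum_i\Delta_i\prod_{l<i}E_l
=\sum_i\Delta_i\prod_{l\ne i}E_l+\sum_{i<j}\Delta_i\Delta_j\prod_{l<j,\ l\ne i}E_l .
\ee

Let $Y_1=\e\Psi_1(\alpha_n)+J_*\Psi_2(\alpha_n)$. Resampling one observation changes a regular functional of $\alpha_n$ by $O_\prec(\e)$. With \eqref{eq:resample} this gives $\Delta_iY_1\prec n^{-1}$. The first identity in \eqref{eq:hoeff} and \eqref{eq:pair} now show that $\operatorname{Cov}(R,Y_1)\prec n^{-2}$.

Let $Y_0=\Psi_0(\alpha_n)$. Taylor's formula gives $\Delta_i\Delta_jY_0\prec n^{-1}$ and
\[
\Delta_1E_2\cdots E_nY_0=\e\,\big(E\Psi_0'(\alpha_{n,1})\big)[\xi_1]+O_\prec(n^{-1}).
\]
Since $\Psi_0'$ is odd, Lemma \ref{lem:edge} gives $\|E\Psi_0'(\alpha_{n,1})\|=O(\e)$. So the left side is $O_\prec(n^{-1})$. The second identity in \eqref{eq:hoeff} and \eqref{eq:pair} give
\[
\operatorname{Cov}(R,Y_0)\prec n\cdot n^{-3}+n^2\cdot n^{-4},
\]
as required. \qed

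\section{Proof of Lemma \ref{lem:poly}}

\emph{Expansion over partitions.} Label the factors of $\prod_l\alpha_n(u_l)^{j_l}$ by the pairs $(l,m)$, $1\le m\le j_l$. Expand each factor as a sum over the observations, and group together the factors that use the same observation. This defines a partition $\pi$ of the labels. Suppose that $\pi$ has $k$ blocks, of which $\sigma$ are singletons. Number the blocks $b=1,\dots,k$, and put
\[
\eta_b=\prod_{(l,m)\in b}\xi_b(u_l),\qquad \zeta=\xi_1+\dots+\xi_k .
\]
With $(n)_k=n(n-1)\cdots(n-k+1)$, exchangeability gives
\[
E\Big[\Psi(\alpha_n)\prod_l\alpha_n(u_l)^{j_l}\Big]
=\e^{\sum j_l}\sum_\pi(n)_k\,E\Big[\Psi(\alpha_{n,k}+\e\zeta)\prod_b\eta_b\Big].
\]
Expand $\Psi$ about $\alpha_{n,k}$ through order $\sigma+2$. The terms of order less than $\sigma$ vanish, because in each of their multilinear components some singleton variable $\xi_b$ occurs only in the centred factor $\eta_b$. To the other terms apply Lemma \ref{lem:edge}, conditionally on $\xi_1,\dots,\xi_k$. Since $(n)_k/n^k$ is a polynomial in $\e^2$, we obtain
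\[
\frac{(n)_k}{n^k}E\Big[\Psi(\alpha_{n,k}+\e\zeta)\prod_b\eta_b\Big]=\sum_{i=0}^3\e^{\sigma+i}x_{\pi,i}(u_1,\dots,u_r),
\]
where only the remainder $x_{\pi,3}$ depends on $n$. The derivative $\Psi^{(m)}$ has parity $a+m$, so
\be\label{eq:parity}
x_{\pi,i}=0\quad\text{if $i\le2$ and $a+\sigma+i$ is odd.}
\ee
For some integer $q$, each $|x_{\pi,i}|$ is at most $C\prod_bE[(1+\|\xi_b\|)^q|\eta_b|]$.

Put $s_l=\min(u_l,1-u_l)$. For each $(l,m)\in b$ we have $|\eta_b|\le|\xi_b(u_l)|$, and
\[
E\big[(1+|X_b|)^q|\xi_b(u_l)|\big]\le Cs_l|\ln s_l|^q .
\]
It follows that $\e^aE[\Psi(\alpha_n)J_{j_1}\cdots J_{j_r}]$ is a finite sum of terms
\be\label{eq:term}
n^{-\beta}\int_{I_n^r}x_{\pi,i}\prod_lc_{j_l}(u_l)\dd u_l,\qquad
\beta=\frac{a+\sigma+i}2+\sum_l(j_l-1)-k,
\ee
whose integrands are bounded by a constant times
\[
\Omega=\prod_b\Big(\min_{(l,m)\in b}s_l\Big)\prod_ls_l^{1-j_l}|\ln s_l|^q .
\]
By \eqref{eq:parity}, $\beta$ is an integer for every nonzero term with $i\le2$.

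\emph{A first bound.} Let $|b(l,m)|$ be the size of the block containing $(l,m)$. Let $\sigma_l$ be the number of singletons with first coordinate $l$, and put
\[
e_l=2-j_l+\sum_{m=1}^{j_l}\frac1{|b(l,m)|},\qquad \beta_l=1-e_l+\frac{\sigma_l}2 .
\]
Then $\beta=(a+i)/2+\sum_l\beta_l$ and $\beta_l\ge j_l/2-1\ge1/2$. Bounding each minimum by the geometric mean over its block gives
\be\label{eq:Omega}
\Omega\le\prod_ls_l^{e_l-1}|\ln s_l|^q .
\ee
Hence $n^{-\beta}\int_{I_n^r}\Omega\prec n^{-\beta^*}$, where
\[
\beta^*=\beta-\sum_l\max(-e_l,0)=\frac{a+i}2+\sum_l\min\Big(\beta_l,\,1+\frac{\sigma_l}2\Big).
\]
For $i=3$ we have $\beta\ge\beta^*\ge2$, so these terms are $O_\prec(n^{-2})$.

Now let $i\le2$. If some $e_l\le0$, the $l$th minimum equals $1+\sigma_l/2$. Then $\beta^*>1$ unless $r=1$ and $a=i=\sigma=0$. In that exceptional case $x_{\pi,0}=E\Psi(B)\prod_bE\eta_b=0$ by hypothesis. If all $e_l>0$, then $\beta^*=\beta$. So every nonzero term with $i\le2$ is of one of two types:
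\begin{enumerate}
\item[(I)] $\beta=1$ and all $e_l>0$;
\item[(II)] $\beta\ge2$ is an integer and $\beta^*>1$.
\end{enumerate}
In particular, the limit \eqref{eq:ell} exists and is the sum of the integrands of type (I). It is integrable by \eqref{eq:Omega}.

\emph{Rounding the exponents.} Let $\mathcal L$ be the linear span of the functions $s^m(\ln s)^{m'}$, with $m\in\mathbb Z$ and $m'=0,1,2,\dots$. It is closed under products and primitives. On each region where the order of $s_1,\dots,s_r$ is fixed, $\Omega$ is a product of members of $\mathcal L$, one for each $s_l$. Iterated integration shows that $\int_{I_n^r}\Omega$ is the value at $1/n$ of a fixed member of $\mathcal L$. If $\Omega$ is integrable, the same holds for its integral over $(0,1)^r\setminus I_n^r$. By looking at the leading term, we see that such a sequence, if it is $O(n^{-c})$ for a real $c$, is in fact $O_\prec(n^{-\lceil c\rceil})$.

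For type (II), $n^{-\beta}\int_{I_n^r}\Omega$ is such a sequence, and it is $O(n^{-c})$ for some $c>1$. It is therefore $O_\prec(n^{-2})$. For type (I), \eqref{eq:Omega} shows that the integral of $\Omega$ outside $I_n^r$ is $O(n^{-c})$ for some $c>0$. It is therefore $O_\prec(n^{-1})$, and replacing $I_n^r$ by $(0,1)^r$ in \eqref{eq:term} costs $O_\prec(n^{-2})$. Summing the terms proves the lemma. \qed

\section{Proof of Lemma \ref{lem:smooth}}

\emph{Localization.} Let $\Pi$ be the orthogonal projection of $L^2(w\dd u)$ onto $\{1,Q\}^\perp$ in the location-scale case, and onto $\{1\}^\perp$ in the location case. Then $T_n=n\mathcal F(Q_n)$ with, respectively,
\[
\mathcal F(y)=\frac{\|\Pi y\|_w^2}{\|y\|_w^2-\langle y,1\rangle^2},\qquad \mathcal F(y)=\|\Pi(y-Q)\|_w^2 .
\]
On a small ball about $Q$, each derivative of $\mathcal F$ is bounded. Also $\mathcal F(Q)=0$, $\mathcal F'(Q)=0$ and $\mathcal F''(Q)[y,y]=2\theta\|\Pi y\|_w^2$.

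By Lemma \ref{lem:rem}, $nD_n=6\int\alpha_n^2\dd u/v+J$ has bounded moments. So for each $\varrho>0$, $P(D_n>\varrho)$ decays faster than any power of $n$. For small $\varrho$ we have $V_n\le CD_n$ on $\{D_n\le\varrho\}$. Since always $0\le V_n\le1$ and $0\le W_n\le D_n$, the moments of $T_n$ are bounded.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_n=\chi(D_n/\varrho)$, where $\varrho$ is chosen below.

\emph{Integration by parts.} Let $m=3M$, and take linearly independent real functions $\varphi_1,\dots,\varphi_m\in C_c^\infty(\R)$. On the set $\{x_1<\dots<x_n\}$ the ordered sample has density $n!\prod g(x_i)$. Consider there the vector fields
\[
\partial_l=\e\sum_{i=1}^n\varphi_l(x_i)\frac{\partial}{\partial x_i},\qquad l=1,\dots,m .
\]
The flow of $\partial_l$ applies the same increasing diffeomorphism to every coordinate, so it preserves this set. Differentiating the change of variables formula along the flow gives
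\be\label{eq:ibp}
E\,\partial_lZ=E\,\omega_lZ,\qquad \omega_l=-\e\sum_{i=1}^n\frac{(\varphi_lg)'}{g}(X_i),
\ee
for smooth $Z$ such that $Z$ and $\partial_lZ$ are bounded. The summands of $\omega_l$ are bounded and centred, so its moments are bounded in $n$.

Below, derivatives are taken along the $\partial_l$. Each derivative of $\omega_l$ of positive order is bounded uniformly in $n$. We have $\partial_lQ_n=\e\varphi_l(Q_n)$, and a derivative of $Q_n$ of order $k\ge1$ is $\e^k$ times a bounded function of $Q_n$. Put $Y_l=\partial_lT_n$. On $\{D_n<3\varrho\}$, each derivative of positive order of $Y_l$ and of $\chi_n$ is therefore bounded uniformly in $n$. As the $\varphi_l$ are Lipschitz,
\[
\Gamma_{kl}:=\partial_kY_l=2\theta\,\langle\Pi\varphi_k(Q),\Pi\varphi_l(Q)\rangle+O(\sqrt\varrho\,)
\]
on this set. The Gram matrix on the right is positive definite, since no nonzero compactly supported function is affine. Choose $\varrho$ so small that $\Gamma^{-1}$ is bounded on $\{D_n<3\varrho\}$, uniformly in $n$. Then so is each of its derivatives.

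\emph{Small gradients.} For $0<\eta\le1$ put
\[
\vartheta=\prod_{l=1}^m\chi(Y_l/\eta),\qquad Z=\prod_{l=1}^m\int_{-\infty}^{Y_l}\chi(y/\eta)\dd y,
\]
so that $0\le Z\le(4\eta)^m$. The fields $\tilde\partial_l=\sum_k(\Gamma^{-1})_{lk}\partial_k$ satisfy $\tilde\partial_lY_j=I\{l=j\}$. Hence $\vartheta=\tilde\partial_1\cdots\tilde\partial_mZ$ near the support of $\chi_n$. Applying \eqref{eq:ibp} $m$ times gives
\[
E\chi_n\vartheta\le C\eta^mE(1+|\omega|)^m\le C\eta^m .
\]

\emph{Large gradients.} On the support of $1-\vartheta$ we have $|Y|\ge\eta$. There the field $\mathcal K=\sum_lY_l|Y|^{-2}\partial_l$ satisfies $\mathcal Ke^{itT_n}=ite^{itT_n}$. On the support of $\chi_n(1-\vartheta)$, the derivatives of order $k$ of $Y_l|Y|^{-2}$ are $O(\eta^{-1-k})$, and those of $\vartheta$ are $O(\eta^{-k})$. Applying \eqref{eq:ibp} $m$ times to $E[\chi_n(1-\vartheta)\mathcal K^me^{itT_n}]$ gives
\[
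\big|E\chi_n(1-\vartheta)e^{itT_n}\big|\le C|t|^{-m}\eta^{-2m}.
\]
For $|t|\ge1$ take $\eta=|t|^{-1/3}$. The last two bounds give $|E\chi_ne^{itT_n}|\le C|t|^{-m/3}=C|t|^{-M}$. For $|t|<1$ the claim is trivial. \qed

\end{document}
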